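# Smoothed Sample Complexity of Real-Valued Combinatorial Pure Exploration: Production Planning Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many arm pulls real-valued combinatorial pure exploration (R-CPE-MAB) requires when the $d$ mean rewards are randomly perturbed. For binary actions, polynomially many pulls suffice however large the action set is. We show that this fails for production planning. We construct instances in which every number is at most 120 and every mean vector in a box of radius one requires $2^{\Omega(d)}$ pulls. We then determine the rate. With a fixed number $m\ge2$ of materials and error probability $\delta\le1/d$, the smoothed sample complexity is $\Theta(d^{2\lfloor m/2\rfloor}\log d\,\log(1/\delta))$. For the knapsack problem with capacity $W\le d^2$, it is $(d+W)\log(1/\delta)$ up to powers of $\log d$. One oracle-based algorithm attains both rates.

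## 1 Introduction

In combinatorial pure exploration of the multi-armed bandit (CPE-MAB), a player samples $d$ arms with unknown means $\mu\in\mathbb R^d$, one at a time. She must name the solution of

$$\text{maximize }\ \mu^\top\pi\quad\text{subject to }\ \pi\in\mathcal A \tag{1}$$

with error probability at most $\delta$ (S. Chen et al. 2014; L. Chen et al. 2017; Wang and Zhu 2022). In the ordinary problem, $\mathcal A\subseteq\{0,1\}^d$. The real-valued problem, R-CPE-MAB, allows any finite $\mathcal A\subset\mathbb R^d$. One example is production planning, where a factory turns $m$ materials into $d$ products and learns their unit profits from noisy surveys. Another is the knapsack problem in which an item may be packed several times.

Nakamura and Sugiyama (2023) proposed the GenTS-Explore algorithm for exponentially large action sets and tested it on these two problems. They compare its sample complexity with a lower bound governed by a hardness measure $\mathbf H$. Zheng et al. (2017) had earlier given instance-dependent bounds for linear programs. Such bounds do not tell us whether the number of pulls can stay polynomial as the action set grows, because they leave the size of the hardness measure open.

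No finite bound holds for all $\mu$, since two actions may be nearly tied. The usual way to discount accidental ties is smoothed analysis (Spielman and Teng 2004), in which $\mu$ is a fixed vector plus a Gaussian perturbation. The production planning experiment of Nakamura and Sugiyama draws $\mu$ in this way. For binary actions, the isolation lemma (Mulmuley et al. 1987; Beier and Vöcking 2006) then gives $\mathbf H=O(d^2)$ with probability $0.9$.

In this study, we show that no such guarantee exists for production planning. Exponentially many pulls can be necessary on a whole box of mean vectors, even with bounded data (Theorem 1). This limits every possible improvement of GenTS-Explore, whatever its running time.

Additionally, we prove matching lower and upper bounds for both problems (Corollary 6). For a fixed even number of materials and large $d$, the player can need more pulls than there are actions. For the knapsack problem, the dependence on the capacity is nearly linear, whereas the isolation lemma gives a quadratic bound.

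## 2 Problem Formulation

There are $d\ge3$ arms, and arm $s$ gives independent rewards from $\mathcal N(\mu_s,1)$. Our upper bounds need only 1-sub-Gaussian rewards. Fix $\delta\le0.1$. An algorithm is *$\delta$-correct* if, for every $\mu$ with a unique best action $\pi^*$, it stops almost surely and outputs $\pi^*$ with probability at least $1-\delta$. We write $T_s$ for the number of pulls of arm $s$ and $T=\sum_sT_s$.

Let $\Delta_\pi=\mu^\top(\pi^*-\pi)$. The *G-gap* and the hardness measure of Nakamura and Sugiyama are

$$\Delta_{(s)}=\min_{\pi\in\mathcal A:\ \pi_s\ne\pi_s^*}\frac{\Delta_\pi}{|\pi_s^*-\pi_s|},\qquad \mathbf H=\sum_{s=1}^d\frac1{\Delta_{(s)}^2},$$

where an empty minimum is $\infty$.

Let $h_s(t)$ be the optimal value of (1) when $\mu_s$ is replaced by $t$. This function is convex and piecewise linear, and it depends only on the other means $\mu_{-s}$. Its slope is the $s$-th coordinate of an optimal action. We have

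$$h_s(\mu_s+t)=\mu^\top\pi^*+t\pi^*_s+\max_{\pi\in\mathcal A}\{t(\pi_s-\pi^*_s)-\Delta_\pi\}.$$

Hence **$\Delta_{(s)}$ is the distance from $\mu_s$ to the nearest breakpoint of $h_s$**. Moreover, $\pi^*$ remains the unique best action when $\mu_s$ moves by less than $\Delta_{(s)}$.

Every $\delta$-correct algorithm satisfies

$$\mathbb E_\mu[T]\ \ge\ 2\,\mathbf H\log\frac1{2.4\delta}. \tag{2}$$

Up to constants and the range of $\delta$, this is Theorem 1 of Nakamura and Sugiyama. For the form above, Lemma 1 of Kaufmann et al. (2016) gives $\sum_s\mathbb E_\mu[T_s](\mu_s-\nu_s)^2/2\ge\log(1/(2.4\delta))$ whenever $\nu$ has a different unique best action. If $\mathbb E_\mu[T]<\infty$, let $\nu$ tend to the nearest breakpoint along each axis in turn, and add the resulting bounds.

In the *smoothed model*, $\mu\sim\mathcal N(\bar\mu,I)$ for an arbitrary nominal vector $\bar\mu$, which the player may know. The best action is then almost surely unique. The *smoothed sample complexity* of a family of action sets is

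$$\mathsf T=\sup_{\mathcal A,\,\bar\mu}\ \ \inf_{\delta\text{-correct algorithms}}\ \operatorname{median}_\mu\ \mathbb E_\mu[T].$$

We use the median because the mean over $\mu$ is infinite already for best-arm identification (Jang et al. 2024).

### 2.1 Technical Assumptions

The action set is the vertex set of the convex hull of one of the following regions.

- **Production planning:** $\{\pi\in\mathbb R^d_{\ge0}:M\pi\le v\}$. The matrix $M\in\mathbb R_{\ge0}^{m\times d}$ has no zero column, and $v\in\mathbb R^m_{>0}$ lists the stocks of the materials.
- **Knapsack:** $\{\pi\in\mathbb Z^d_{\ge0}:w^\top\pi\le W\}$. The weights $w_s$ and the capacity $W\ge2$ are positive integers.

Our algorithm uses an offline oracle, $\mathrm{Oracle}(\nu)\in\arg\max_{\pi\in\mathcal A}\nu^\top\pi$. Our lower bounds place no restriction on computation.

## 3 Lower Bounds of the Smoothed R-CPE-MAB

In this section, we state three lower bounds on $\mathbf H$. By (2), each is a lower bound on the sample complexity. All proofs are in the appendix.

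### 3.1 An Exponential Lower Bound with Bounded Data

**Theorem 1.** *For every $n\ge1$, there are a production planning problem with $m=6n+3$ and $d=7n+3$, and a vector $\bar\mu\in\{10,20,38,120\}^d$, with the following properties. The entries of $M$ lie in $\{0,1,2,3\}$, each product uses at most three materials, and every stock equals $30$. Moreover:*

*(a) Every $\mu$ with $\|\mu-\bar\mu\|_\infty\le1$ and a unique best action has $\mathbf H\ge\frac1{64}(9/4)^n$.*

*(b) If $\mu\sim\mathcal N(\bar\mu,\sigma^2I)$, any algorithm that makes at most $T$ pulls outputs $\pi^*$ with probability at most*

$$2d\,e^{-1/(2\sigma^2)}+7\,(2/3)^n\sqrt{T+\sigma^{-2}}.$$

Part (a) says that the box contains no easy instance, so the law of the perturbation inside it is irrelevant. Part (b), with $\sigma=1/(3\sqrt{\log d})$, shows that the difficulty does not come from requiring correctness for every $\mu$. A player who knows the prior needs exponentially many pulls to be right one time in ten.

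Intuitively, the shadow price of one material determines that of a later material through a V-shaped map with slopes $\pm3/2$. Perturbing the profits shifts the two branches but preserves their slopes. After $n$ steps, an exponentially small change in the first profit changes which products are made.

### 3.2 A Lower Bound with the Optimal Exponent

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $m\ge2$ and $d\ge21m$, there are a production planning problem and a nominal vector $\bar\mu$ such that, in the smoothed model, with probability at least $0.9$,*

$$\mathbf H\ \ge\ c\left(\frac d{4m}\right)^{2\lfloor m/2\rfloor}\log d.$$

*The matrix $M$ is integral, and the entries of $M$ and $\bar\mu$ have magnitude $O(d^2\log d)$.*

Here, each pair of materials implements a sawtooth map with $\Theta(d/m)$ teeth. The factor $\log d$ comes from the concentration of the largest profit among many identical products.

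### 3.3 A Lower Bound for the Knapsack Problem

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $d$ and $W$, there are a knapsack problem and a nominal vector $\bar\mu$ such that, in the smoothed model, with probability at least $0.9$,*

$$\mathbf H\ \ge\ c\,\frac{d+\min\{W,d^2\}}{\log d}.$$

## 4 Axis-Explore Algorithm

In this section, we show that Theorems 2 and 3 are tight. The bound for GenTS-Explore does not suffice for this purpose. Its problem-dependent factors involve ratios of differences between actions, and these are not controlled by $m$ and $d$.

### 4.1 Outline of the Axis-Explore Algorithm

Suppose that every action has at most $\kappa\le d$ nonzero coordinates. We may take $\kappa\le m$ for production planning and $\kappa\le\log_2(W+1)$ for the knapsack problem (Appendix E).

The algorithm follows the confidence-bound scheme of CLUCB (S. Chen et al. 2014). As in TS-Explore (Wang and Zhu 2022) and GenTS-Explore, it perturbs the empirical means and selects the perturbation with the largest gain. Its perturbations are deterministic and move one coordinate at a time.

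**Algorithm 1 (Axis-Explore).** Pull each arm once. Then repeat the following steps, where $t$ is the number of pulls so far and $\hat\mu$ is the vector of sample means.

1. Set $r_s=\sqrt{2\log(4dt^3/\delta)/T_s}$ for each $s$, and set $\hat\pi=\mathrm{Oracle}(\hat\mu)$.
2. For each of the $2d$ vectors $\theta=\hat\mu\pm2\kappa r_se_s$, compute the gain $\theta^\top(\mathrm{Oracle}(\theta)-\hat\pi)$.
3. If all gains are zero, return $\hat\pi$. Otherwise, pull an arm $s$ whose perturbation has the largest gain.

### 4.2 Sample Complexity Upper Bounds

**Theorem 4.** *Axis-Explore is $\delta$-correct, and*

$$\mathbb E_\mu[T]=O\!\left(d+\kappa^2\,\mathbf H\log\frac{d(\mathbf H+1)}\delta\right).$$

Next, we bound the hardness measure itself.

**Theorem 5.** *Fix any $\bar\mu$ and $p\in(0,1)$. In the smoothed model, each of the following holds with probability at least $1-p$.*

*(a) For any production planning problem with $m\ge2$, writing $n=\lfloor m/2\rfloor$,*

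$$\mathbf H=O\!\left(\frac{m^2}{p^2}\binom{d+n}{n}^2\log d\right).$$

*(b) For any knapsack problem,*

$$\mathbf H=O\!\left(\Big(d+\frac{W\log^5W}{p^2}\Big)\log d\right).$$

#### Comparison to the Lower Bounds

Combining (2) with Theorems 2–5 gives the following. For part (a), we use $\binom{d+n}{n}\le(6ed/m)^n$, which also gives $\log(\mathbf H+1)=O(m\log d)$ in Theorem 4.

**Corollary 6.** *(a) For production planning with $m\ge2$, $d\ge21m$ and $\delta\le1/d$, the smoothed sample complexity is within a factor $2^{O(m)}$ of $(d/m)^{2\lfloor m/2\rfloor}\log d\,\log(1/\delta)$. In particular, for fixed $m$,*

$$\mathsf T=\Theta\!\left(d^{2\lfloor m/2\rfloor}\log d\,\log\frac1\delta\right).$$

*(b) For the knapsack problem with $W\le d^2$, $\mathsf T$ equals $(d+W)\log(1/\delta)$ up to powers of $\log d$.*

A production planning problem has at most $\binom{d+m}{m}$ actions. Thus, for fixed even $m$, the instances of Theorem 2 require $\Omega(|\mathcal A|\log d)$ pulls, although the offline problem is a linear program.

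#### Comparison with Existing Works in Smoothed Analysis

If $\mathcal A\subseteq\{0,\dots,W\}^d$, each $h_s$ has at most $W$ breakpoints. The isolation argument then gives $\mathbf H=O(d^2W^2)$ with probability $0.9$. See Beier and Vöcking (2006) for binary programs and Röglin and Vöcking (2007) for integer programs. Friedlander (2026) bounds the smoothed $\ell_\infty$ stability radius of 0/1 polytopes. Gamarnik et al. (2012) prove an isolation lemma for minimum-cost flows, which include optimal transport.

Theorem 1 shows that such polynomial stability does not extend to packing linear programs, even sparse ones with bounded data. Theorem 5(b) improves $d^2W^2$ to nearly $d+W$ for the knapsack problem.

#### Comparison with Existing Works in Parametric Linear Programming

Murty (1980) showed that a parametric linear program can have exponentially many breakpoints. Amenta and Ziegler (1999) showed that, in fixed dimension $m$, the largest planar shadow of a polytope with $d$ facets has $\Theta(d^{\lfloor m/2\rfloor})$ vertices. This is the origin of our exponent. However, a count of breakpoints gives no lower bound on $\mathbf H$. They may cluster where $\mu_s$ rarely falls, or disappear when the other means are perturbed.

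Ben-Tal and Nemirovski (2001) obtain exponentially many evenly spaced vertices by repeated folding, using auxiliary variables that do not enter the objective. Black and Criado (2024) report an argument of Welzl that random shadows can be exponentially large. Iterated sawtooth maps are also standard for neural networks (Telgarsky 2016).

We borrow the folding idea from this literature. What we add is a fine spacing of breakpoints that survives the perturbation of all $d$ means, with bounded nonnegative data in Theorem 1 and with the optimal rate in Theorem 2.

## 5 Conclusion

We showed that an efficient offline oracle and a random perturbation do not make R-CPE-MAB statistically tractable, and we determined the smoothed rates for production planning and the knapsack problem.

The results concern exact identification and worst-case constraints. In Theorem 1, all amounts are at most 30, so uniform sampling finds an $\varepsilon$-optimal plan with $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ pulls. We have not closed three gaps: the factor $2^{O(m)}$ for growing $m$, a factor $\log d$ for constant $\delta$, and the knapsack rate for $W>d^2$.

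## Appendix A. Proof of Theorem 1

### A.1 A Useful Lemma

The *last material* of product $s$ is the largest $i$ with $M_{is}>0$. Let $S_i$ be the set of products whose last material is $i$, and suppose that every $S_i$ is nonempty.

A *pattern* is a choice $J=(s_1,\dots,s_m)\in S_1\times\dots\times S_m$. Its columns form an invertible triangular matrix, so exactly one vector $\pi^J$ supported on $J$ satisfies $M\pi^J=v$. Call the problem *greedy* if $\pi^J_{s_i}>0$ for all $J$ and $i$. Each $\pi^J$ is then a vertex of the feasible region.

Define *prices* recursively by

$$y_i=\max_{s\in S_i}\frac{\mu_s-\sum_{j<i}M_{js}y_j}{M_{is}}. \tag{3}$$

**Lemma 7.** *(a) If the problem is greedy and $y\ge0$, then $\pi^J$ is optimal if and only if every $s_i$ attains the maximum in (3).*

*(b) If $M$ has entries in $\{0,1,\dots,\beta-1\}$ and $v_i$ is proportional to $\beta^{-i}$, then the problem is greedy.*

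*Proof.* (a) By (3), $M^\top y\ge\mu$. Hence every feasible $\pi$ has $\mu^\top\pi\le y^\top M\pi\le y^\top v$. For $\pi^J$, the second inequality is an equality. The first is an equality exactly when every $s_i$ attains the maximum. Such a pattern exists, so $y^\top v$ is the optimal value.

(b) We show $0<\pi^J_{s_i}\le v_i$ by downward induction on $i$. We have

$$M_{is_i}\pi^J_{s_i}=v_i-\sum_{j>i}M_{is_j}\pi^J_{s_j}.$$

The sum is nonnegative and at most $(\beta-1)\sum_{j>i}v_j<v_i$. Since $M_{is_i}\ge1$, the claim follows. ∎

### A.2 The Construction

**Step (1): The chain.** Take materials $1,\dots,q$, where $q=2n+1$. Take the following products, with $i=1,\dots,n$.

| Product | Materials used | Nominal profit |
|---|---|---|
| $1$ | 1 unit of material $1$ | 10 |
| $A_i$ | 3 units of $2i-1$ and 2 units of $2i+1$ | 38 |
| $B_i$ | 3 units of $2i$ and 2 units of $2i+1$ | 38 |
| $C_i$ | 1 unit of $2i-1$ and 1 unit of $2i$ | 20 |

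**Step (2): Equal stocks.** Append materials $G_{2q},\dots,G_1$, in this order, and products $F_1,\dots,F_{2q}$ with nominal profit 120. Product $F_j$ uses

- 2 units of $G_j$;
- 1 unit of $G_{j+1}$, if $j<2q$;
- 3 units of chain material $j/2$, if $j$ is even.

Set all stocks to 30. There are $3q=6n+3$ materials and $1+3n+2q=7n+3$ products.

The only product with last material $G_j$ is $F_j$. In every pattern, its amount $f_j$ satisfies $2f_j+f_{j-1}=30$, with $f_0=0$. Thus $f_j=10-10(-1/2)^j>0$. This leaves $30-3f_{2i}=30\cdot4^{-i}$ units of material $i$ for the chain. By Lemma 7(b) applied to the chain with $\beta=4$, the whole problem is greedy.

**Step (3): The prices.** Let $\mu_1\in[2,18]$, and let every other profit be within 1 of its nominal value. Write $x_i=y_{2i-1}$ and $z_i=y_{2i}$ for the chain prices. Then $x_1=\mu_1$, and

$$z_i=\mu_{C_i}-x_i,\qquad x_{i+1}=\tfrac12\max\{\mu_{A_i}-3x_i,\ \ \mu_{B_i}-3\mu_{C_i}+3x_i\}. \tag{4}$$

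So $x_{i+1}$ is within 2 of $4+\frac32|x_i-10|$. By induction, $x_i\in[2,18]$ and $z_i\in[1,19]$.

The price of $G_j$ is $g_j=\frac12(\mu_{F_j}-g_{j+1}-3y_{j/2})$, where absent terms are zero. Since $119-60.5-57>0$, downward induction gives $0\le g_j\le60.5$. All prices are therefore nonnegative, and Lemma 7(a) applies.

**Step (4): Short intervals.** Fix $\mu_{-1}$ as in Step (3). The values $\mu_1\in[2,18]$ for which a given action is the unique best one form an interval $I$. If $I$ is nonempty, Lemma 7(a) shows that the action is some $\pi^J$ and that $J$ attains the maxima in (3) throughout $I$.

By (4), $x_{n+1}$ is then an affine function of $\mu_1$ on $I$, with slope $\pm(3/2)^n$. It stays in $[2,18]$, so

$$|I|\le16\,(2/3)^n. \tag{5}$$

For (a), we have $\mu_1\in[9,11]$. The interval of $\pi^*$ thus has length at least $2\min\{\Delta_{(1)},7\}$. Since $8(2/3)^n<7$, (5) gives $\Delta_{(1)}\le8(2/3)^n$, and (a) follows.

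For (b), the probability that $\|\mu-\bar\mu\|_\infty>1$ is at most $2de^{-1/(2\sigma^2)}$. Now condition on $\mu_{-1}$, the first $T$ rewards of every arm, and the algorithm's internal randomness. The output is then fixed, and $\mu_1$ is Gaussian with variance $1/(T+\sigma^{-2})$. By (5), the probability that $\mu$ lies in the box and the output is correct is at most $16(2/3)^n\sqrt{(T+\sigma^{-2})/(2\pi)}$. Finally, $16/\sqrt{2\pi}<7$. ∎

## Appendix B. Proof of Theorem 2

We use the following rescaling, here and in Appendix C. Let $\mu=\bar\mu+\sigma\xi$, where $\xi\sim\mathcal N(0,I)$ and $\sigma\le1/(3\sqrt{\log d})$. Then

$$\Pr[\|\mu-\bar\mu\|_\infty>1]\le2d^{-7/2}\le0.05. \tag{6}$$

The vector $\mu/\sigma$ follows the smoothed model, and its hardness is $\sigma^2$ times that of $\mu$. It therefore suffices to bound $\sigma^2\mathbf H$ from below.

**Step (1): The construction.** Put $n=\lfloor m/2\rfloor$, $k=\lfloor d/(3m)\rfloor$ and $\Lambda=\lceil\log d\rceil$. Then $k\ge7$ and $k\ge d/(4m)$.

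For $i=1,\dots,n$ and $j=0,\dots,2k$, product $(i,j)$ uses $jk$ units of material $2i-1$. For $i=1$, this amount is instead $\Lambda jk$. In addition:

- If $j$ is even, it uses 1 unit of material $2i$. Its nominal profit is $8jk-2j^2+1$.
- If $j$ is odd, it uses 1 unit each of materials $2i$ and $2i+1$. Its nominal profit is $8jk-2j^2+5$. These products are omitted if $2i+1>m$.

This gives at most $n(2k+1)\le d/2$ products. The remaining $d_0\ge d/2$ are *entry products*, each using only 1 unit of material 1. Set $v_i=\beta^{m-i}$ with $\beta=2\Lambda k^2+1$. The problem is greedy by Lemma 7(b).

**Step (2): The prices.** Suppose that every product $(i,j)$ has profit within 1 of its nominal value. Write $x_1=\Lambda y_1$, $x_i=y_{2i-1}$ for $i\ge2$, and $z_i=y_{2i}$.

Suppose $x_i\in[0,8]$, and put $\tau=k(8-x_i)/4\in[0,2k]$. Then

$$8jk-2j^2-jkx_i=2\tau^2-2(\tau-j)^2. \tag{7}$$

There are both an even and an odd index within distance 1 of $\tau$. Hence (3) gives

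$$z_i\in[2\tau^2-2,\ 2\tau^2+2],\qquad x_{i+1}+z_i\in[2\tau^2+2,\ 2\tau^2+6],$$

the latter whenever material $2i+1$ exists. Thus $x_{i+1}\in[0,8]$. The index $j=0$ shows that $z_i\ge0$. Consequently, all prices are nonnegative whenever $x_1\in[0,8]$.

**Step (3): Short intervals.** Suppose that one pattern attains the maxima in (3) while $x_1$ runs over an interval $I\subseteq[0,8]$ and the non-entry profits stay fixed.

If the pattern uses the even index $j$ and the odd index $j'$ at stage $i$, then $x_{i+1}$ is affine in $x_i$ with slope $(j-j')k$. This slope has magnitude at least $k$. So $x_n$ sweeps an interval of length at least $k^{n-1}|I|$.

At stage $n$, the even index $j$ attains $z_n\ge2\tau^2-2$. By (7), this forces $(\tau-j)^2\le2$. Hence $x_n$ stays in an interval of length $8\sqrt2/k\le12/k$, and

$$|I|\le12\,k^{-n}<2. \tag{8}$$

**Step (4): The entry products.** Let $Z_r$ be the maximum of $r$ independent standard Gaussians. There are constants $b_r=O(\sqrt{\log r})$ for which $\sqrt{2\log r}\,(Z_r-b_r)$ converges in distribution (Leadbetter et al. 1983, Theorem 1.5.3). Hence a universal $C_0$ satisfies

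$$\Pr\big[|Z_r-b_r|\le C_0/\sqrt{\log r}\big]\ge0.95\qquad\text{for all }r\ge2.$$

Set $c_0=\min\{1/3,\,1/(2C_0)\}$ and $\sigma=c_0/\sqrt{\log d}$. Give every entry product the nominal profit $4/\Lambda-\sigma b_{d_0}$. Then $x_1=4+\Lambda\sigma(Z_{d_0}-b_{d_0})$. Since $\Lambda\le2\log d$ and $\log d_0\ge\frac12\log d$, we have $x_1\in[2,6]$ with probability at least $0.95$. By (6), this and the hypothesis of Step (2) hold together with probability at least $0.9$.

On that event, let $s$ be the most profitable entry product. Raise $\mu_s$ by any $t$ with $0\le t<\min\{\Delta_{(s)},2/\Lambda\}$. Then $x_1$ rises by $\Lambda t$ and stays in $[0,8]$, while the best action does not change. By Lemma 7(a), the same pattern attains the maxima in (3) for all these $t$.

Now (8) gives $\min\{\Lambda\Delta_{(s)},2\}\le12k^{-n}<2$. Therefore,

$$\sigma^2\mathbf H\ \ge\ \frac{\sigma^2\Lambda^2k^{2n}}{144}\ \ge\ \frac{c_0^2}{144}\left(\frac d{4m}\right)^{2n}\log d.$$

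The entries of $M$ are at most $2\Lambda k^2$, and the rescaled nominal profits have magnitude $O(k^2\sqrt{\log d})$. ∎

## Appendix C. Proof of Theorem 3

We use the rescaling of Appendix B with $\sigma=1/(3\sqrt{\log d})$. It suffices to find an instance with $\mathbf H=\Omega(d+\min\{W,d^2\})$ throughout a box $\|\mu-\bar\mu\|_\infty\le1$. We take the harder of two instances.

In the first, every item has weight $W$ and nominal value 2. Every G-gap is then at most 2, so $\mathbf H\ge d/4$.

For the second, let $k=\min\{\lfloor d/4\rfloor,\lfloor\sqrt W/3\rfloor\}$. If $k\le1$, the first instance suffices, so assume $k\ge2$. Item 1 has weight 1 and nominal value 4. For $j=0,\dots,2k$, there is a large item of weight $W-jk>W/2$ and nominal value $9W-2j^2$. Any remaining items are copies of the large item with $j=0$.

Let $0<\mu_1\le8$, and let the other values be within 1 of nominal. A solution with no large item has value at most $8W<9W-1$. So an optimal solution contains exactly one large item, with some index $j$, and $jk$ copies of item 1.

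Put $\tau=k\mu_1/4\in[0,2k]$. The value of such a solution is within 1 of $9W+2\tau^2-2(\tau-j)^2$. Comparing with the index nearest to $\tau$ shows that an optimal $j$ satisfies $2(\tau-j)^2\le5/2$. A fixed solution is therefore optimal only on a subinterval of $(0,8]$ of length at most $4\sqrt5/k<9/k$.

For $\mu_1\in[3,5]$, this gives $2\min\{\Delta_{(1)},3\}\le9/k<6$. Hence $\mathbf H\ge4k^2/81$. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal E_t$ be the event that, for all $s$ and all $1\le\ell\le t$, the mean of the first $\ell$ rewards of arm $s$ is within $\sqrt{2\log(4dt^3/\delta)/\ell}$ of $\mu_s$. A union bound gives $\Pr[\neg\mathcal E_t]\le\delta/(2t^2)$. So the number $Y$ of indices $t$ at which $\mathcal E_t$ fails satisfies $\mathbb E[Y]\le\delta$.

Consider a round in which $\mathcal E_t$ holds, and write $\|u\|=2\kappa\max_sr_s|u_s|$. A difference $u$ of two actions has at most $2\kappa$ nonzero coordinates, so $|(\hat\mu-\mu)^\top u|\le\|u\|$. The largest gain is

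$$\tilde\Delta=\max_{\pi\in\mathcal A}\big\{\hat\mu^\top(\pi-\hat\pi)+\|\pi-\hat\pi\|\big\}\ \ge\ \mu^\top(\pi^*-\hat\pi)=\Delta_{\hat\pi}.$$

If the algorithm stops in this round, then $\hat\pi=\pi^*$. The error probability is thus at most $\Pr[Y\ge1]\le\delta$.

Otherwise, let $s$ be the pulled arm, let $\tilde\pi$ be the oracle answer attaining $\tilde\Delta$, and put $u=\tilde\pi-\hat\pi$. By maximality, $\tilde\Delta=\hat\mu^\top u+\|u\|$ and $\|u\|=2\kappa r_s|u_s|$. Since $\hat\mu^\top u\le0<\tilde\Delta$, we have $u_s\ne0$ and

$$\Delta_{\hat\pi}\le\tilde\Delta\le\|u\|,\qquad \Delta_{\tilde\pi}=\Delta_{\hat\pi}-\mu^\top u\le\tilde\Delta-\hat\mu^\top u+\|u\|=2\|u\|.$$

The triangle inequality and the definition of the G-gap give

$$\Delta_{(s)}|u_s|\le\Delta_{\hat\pi}+\Delta_{\tilde\pi}\le6\kappa r_s|u_s|.$$

Thus $T_s\le72\kappa^2\Delta_{(s)}^{-2}\log(4dt^3/\delta)$ before this pull.

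Put $K=72\kappa^2\mathbf H$. Counting pulls, every $t\le T$ satisfies $t\le d+Y+K\log(4dt^3/\delta)$. Using $3K\log t\le t/2+3K\log(6K)$, we obtain

$$T\le2(d+Y)+2K\log(4d/\delta)+6K\log(6K).$$

The algorithm therefore stops almost surely, and taking expectations gives the bound. ∎

## Appendix E. Proof of Theorem 5

### E.1 Useful Lemmas

In both problems, setting a coordinate to zero preserves feasibility. So $h_s$ has slope zero for $t<0$. We ignore arms without breakpoints, since they contribute nothing to $\mathbf H$.

Let $b_{s,1}<b_{s,2}<\cdots$ be the breakpoints of $h_s$. They depend only on $\mu_{-s}$, and almost surely $\pi^*_s>0$ exactly when $\mu_s>b_{s,1}$. Put $a=\sqrt{2\log d}$ and $\Gamma=e^4a\kappa+1$.

**Lemma 8.** *There are functions $f_s$ of $\mu_{-s}$ such that the density of $\mu_s$ is at most $f_s$ on $[b_{s,1}-1/a,\infty)$, and $\sum_s\mathbb E[f_s]\le\Gamma$.*

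*Proof.* Let $p_s=\Pr[\mu_s>b_{s,1}\mid\mu_{-s}]$ and $f_s=e^4ap_s+1/d$. Since $\pi^*$ has at most $\kappa$ nonzero coordinates, $\sum_s\mathbb E[p_s]\le\kappa$. This proves the second claim.

Let $\varphi$ be the standard Gaussian density, and suppose $\bar\mu_s+x\ge b_{s,1}-1/a$. If $|x|>a$, then $\varphi(x)\le1/d$. Otherwise, $\varphi(x+t)\ge e^{-4}\varphi(x)$ for $t\in[1/a,2/a]$. Integrating over these $t$ gives $p_s\ge e^{-4}\varphi(x)/a$. ∎

**Lemma 9.** *Let $D_1,\dots,D_d$ be random variables in $(0,\infty]$ with $\sum_s\Pr[D_s\le\varepsilon]\le S\varepsilon$ for all $0<\varepsilon\le1/a$. Then, with probability at least $1-p$,*

$$\sum_sD_s^{-2}\le da^2+8S^2/p^2.$$

*Proof.* Indices with $D_s>1/a$ contribute at most $da^2$. Put $\eta=p/(2S)$. With probability at least $1-p/2$, no index has $D_s\le\min\{\eta,1/a\}$. For the remaining indices,

$$\mathbb E\sum_sD_s^{-2}\,\mathbf 1[\eta<D_s\le1/a]\le\int_\eta^\infty\frac2{\varepsilon^3}\sum_s\Pr\big[D_s\le\min\{\varepsilon,1/a\}\big]\,d\varepsilon\le\frac{2S}\eta=\frac{4S^2}p.$$

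Markov's inequality with failure probability $p/2$ finishes the proof. ∎

### E.2 The Production Planning Problem

A vertex has at most $m$ positive coordinates, so $\kappa\le m$.

Fix $s$ and $\mu_{-s}$, and let $M_s$ be column $s$ of $M$. For a feasible amount $\theta$ of product $s$, let $\psi(\theta)$ be the largest profit obtainable from the other products. By linear programming duality,

$$\psi(\theta)=\min_{y\in Q}\,(v-\theta M_s)^\top y,\qquad Q=\{y\in\mathbb R^m_{\ge0}:M_{s'}^\top y\ge\mu_{s'}\text{ for all }s'\ne s\},$$

and the minimum is attained at a vertex of $Q$.

We have $h_s(t)=\max_\theta\{t\theta+\psi(\theta)\}$. At a breakpoint $t$, the maximizer is not unique, so the concave function $\psi$ has slope $-t$ on an interval. Hence $t=M_s^\top y$ for some vertex $y$ of $Q$. The number of breakpoints is therefore at most the number of vertices of $Q$.

Intersect $Q$ with $\sum_iy_i\le L$ for a large $L$. The result is an $m$-dimensional polytope with at most $d+m$ facets that retains all vertices of $Q$. By the upper bound theorem (McMullen 1970), an $m$-dimensional polytope with at most $f$ facets has at most $2\binom{f-\lceil m/2\rceil}{\lfloor m/2\rfloor}$ vertices. So $h_s$ has at most $N=2\binom{d+n}n$ breakpoints.

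By Lemma 8, $\sum_s\Pr[\Delta_{(s)}\le\varepsilon]\le2N\Gamma\varepsilon$ for $\varepsilon\le1/a$. Lemma 9 gives, with probability at least $1-p$,

$$\mathbf H\le2d\log d+32N^2\Gamma^2/p^2.$$

Since $N\ge d$ and $\Gamma=O(m\sqrt{\log d})$, part (a) follows. ∎

### E.3 The Knapsack Problem

**Step (1): A product inequality.** Every action $\pi$ satisfies

$$\prod_s(\pi_s+1)\le W+1. \tag{9}$$

This is the pigeonhole argument of Gomory (1969). If (9) failed, two distinct integer vectors $z,z'$ between $0$ and $\pi$ would have the same weight. Both $\pi+(z-z')$ and $\pi-(z-z')$ would be feasible, so $\pi$ would not be a vertex. In particular, $\kappa\le\log_2(W+1)$.

**Step (2): A weighted isolation event.** Let $0=\ell_0<\ell_1<\dots\le W$ be the slopes of $h_s$, which are integers. Give $b_{s,j}$ the weight $\omega_{s,j}=(\ell_j-\ell_{j-1})/\ell_j\le1$. Then

$$\sum_j\omega_{s,j}\le\sum_{\ell=1}^W\frac1\ell\le1+\log W.$$

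Put $\eta=p/(4\Gamma(1+\log W))$, which is at most $1/a$. By Lemma 8 and a union bound, with probability at least $1-p/2$,

$$|\mu_s-b_{s,j}|\ge\eta\,\omega_{s,j}\qquad\text{for all }s\text{ and }j. \tag{10}$$

**Step (3): Items in the optimal solution.** Assume (10), and fix $s$. Let $\pi$ be an action that is optimal on the piece of $h_s$ just across the breakpoint nearest to $\mu_s$. Put $u=|\pi_s-\pi^*_s|\ge1$. Both actions are optimal at that breakpoint, so $\Delta_\pi=u\Delta_{(s)}$. By (10),

$$\Delta_{(s)}\ge\frac{\eta u}{\pi^*_s+u}\ge\frac\eta{\pi^*_s+1}. \tag{11}$$

If $u\ge\pi^*_s$, then $\Delta_{(s)}\ge\eta/2$.

If $u<\pi^*_s$, then both $\pi_s$ and $\pi^*_s$ are positive, and the two actions must differ in another coordinate $s'$. Otherwise, the one with the smaller $s$-th coordinate would lie strictly between the other one and the feasible point obtained by zeroing that coordinate. Applying (11) to $s'$ gives

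$$u\Delta_{(s)}=\Delta_\pi\ge\Delta_{(s')}\ge\frac\eta{\pi^*_{s'}+1}.$$

Also, (11) gives $\Delta_{(s)}/u\ge\eta/(2\pi^*_s)$. Multiplying these two inequalities and using (9), we get

$$\Delta_{(s)}^2\ge\frac{\eta^2}{2\pi^*_s(\pi^*_{s'}+1)}\ge\frac{\eta^2}{2W}.$$

In both cases, $\Delta_{(s)}^{-2}\le4W/\eta^2$. At most $\kappa$ items have $\pi^*_s>0$, so their total contribution to $\mathbf H$ is at most

$$4\kappa W/\eta^2=O\big(p^{-2}\,W\log^5W\,\log d\big).$$

**Step (4): The other items.** If $\pi^*_s=0$, then $\Delta_{(s)}=|\mu_s-b_{s,1}|$. By Lemma 8, we may apply Lemma 9 with $D_s=|\mu_s-b_{s,1}|$, $S=2\Gamma$ and failure probability $p/2$. These items then contribute at most $2d\log d+128\Gamma^2/p^2$. Adding the two contributions proves part (b). ∎
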